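\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\HH}{\mathcal H}
\newcommand{\ox}{\bar x}
\newcommand{\oy}{\bar y}
\newcommand{\oz}{\bar z}
\newcommand{\op}{\bar p}
\newcommand{\al}{\alpha}
\newcommand{\dd}{\delta}
\newcommand{\ve}{\varepsilon}
\newcommand{\lm}{\lambda}
\newcommand{\ph}{\varphi}
\newcommand{\eop}{\hfill$\square$\medskip}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf\large An Elementary Proof of the Parameterized Coincidence\\ Point Theorem in Asplund Spaces}
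\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} The paper gives a short proof of the theorem of Arutyunov, Mordukhovich, and Zhukovskiy on parameter-dependent coincidence points of two multifunctions between Asplund spaces, with the original error bound. The known proof combines a metric coincidence theorem with the coderivative criterion for covering, which in turn rests on fuzzy calculus, smooth renorming, and separable reduction. We use none of these results. One application of Ekeland's principle produces the required point. The fact that it is a coincidence point follows from one lemma on convex functions, which we prove directly from the definition of an Asplund space. We also show that closedness of the values of the parameter-dependent multifunction, left unstated in the original formulation, cannot be dispensed with.}

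\section{Introduction and Preliminary Discussions}\label{intro}

This paper concerns the {\em parameterized coincidence point problem}
\begin{equation}\label{cp}
F(x)\cap G(x,p)\ne\emptyset,
\end{equation}
where $F\colon X\tto Y$ and $G\colon X\times P\tto Y$ are multifunctions, $X$ and $Y$ are Banach spaces, and $P$ is a topological space. Written as $0\in F(x)-G(x,p)$, it is a generalized equation in the sense of Robinson \cite{rob}, but with two set-valued terms. Arutyunov, Mordukhovich, and Zhukovskiy \cite[Theorem~3.1]{amz} showed that, in Asplund spaces, a solution of \eqref{cp} persists under small changes of $p$, with an explicit error bound, if the Lipschitz modulus of $G(\cdot,p)$ is less than a constant computed from the Fr\'echet normals to the graph of $F$. They applied this result to implicit functions and optimal value functions. It has also motivated computations of that constant for specific mappings; see, e.g., \cite{li}.

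The proof in \cite{amz} is brief because it invokes two substantial theorems. The first is the {\em covering criterion} \cite[Theorem~4.1]{m06}, which turns the condition on normals into the covering property of $F$. The second is the {\em metric coincidence theorem} of Arutyunov, Avakov, and Zhukovskiy \cite[Theorem~3.1]{aaz} for a covering and a Lipschitz-like multifunction. The covering criterion is derived from Ekeland's principle and Fabian's {\em fuzzy sum rule} \cite{fab}, or the equivalent extremal principle. The sum rule is first obtained in separable Asplund spaces, by a Fr\'echet smooth renorming and the Borwein--Preiss principle \cite{bp}, and is then transferred to the general case by {\em separable reduction}. Even in the simplified form due to C\'uth and Fabian \cite{cf}, this transfer takes several pages and uses a structure theorem for Asplund spaces.

The earlier work closest to ours in method is that of Ngai, Tron, and Th\'era \cite{ntt} and of Durea, Huynh, Nguyen, and Strugariu \cite{dhns}. These papers treat sums, compositions, and coincidence points of multifunctions by applying Ekeland's principle, through error bounds, to residual functions. Their coderivative results, however, still rely on the fuzzy sum rule.

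We replace this whole chain by a single lemma: {\em in an Asplund space, a bounded convex function can be uniformly approximated by convex functions that attain their minimum over a given closed set at a point of Fr\'echet differentiability}. The negative gradient at such a point is a Fr\'echet normal to the set, so no calculus rule is needed. The only outside tools are Zorn's lemma, Baire's theorem, Ekeland's principle, and the elementary facts on convex functions listed in Section~\ref{prel}.

The devices in the proof are classical. Applying Ekeland's principle on a graph, with a small weight on the second variable, is standard in regularity theory \cite{ioffe}, and residual functions are used as in \cite{dhns,ntt}. The category argument in a space of functions follows Deville, Godefroy, and Zizler \cite{dgz}; see also \cite{iz}. Minimal convex functions are familiar from proofs of the Hahn--Banach theorem \cite{simons}, and the convex hull of a convex set and a point is the ``drop'' of Dane\v s \cite{danes}. What appears to be new is the lemma itself and the use of minimality to carry smoothness from an arbitrary point of differentiability to a point of the given set.

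One point about the statement needs attention. The arXiv version of \cite[Theorem~3.1]{amz} does not say that the values of $G$ are closed, and it is false if read as allowing arbitrary values (Example~\ref{ex}). Under exactly the assumptions printed there, we prove its conclusion with $G(x,p)$ replaced by its closure. For closed-valued $G$ this is the original theorem in full.

Section~\ref{prel} collects the definitions and tools. Section~\ref{sec:lemma} proves the lemma, and Section~\ref{sec:main} deduces the coincidence point theorem from it. Section~\ref{conc} contains concluding remarks.

\section{Tools from Variational and Convex Analysis}\label{prel}

Our notation follows \cite{amz,m06}. We write $B_Z(z,r)$ for a closed ball in a normed space $Z$ and $\B_Z$ for the closed unit ball, and we set $\inf\emptyset:=\infty$. A multifunction $\Phi\colon X\tto Y$ is {\em Lipschitz-like} on $U$ relative to $V$ with modulus $\ell\ge0$ if
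\begin{equation}\label{lip}
\Phi(u)\cap V\subset\Phi(x)+\ell\|x-u\|\B_Y\;\mbox{ for all }\;x,u\in U.
\end{equation}
It is {\em closed around} a point of its graph if $\gph\Phi$ meets some closed neighborhood of that point in a closed set. A multifunction $\Psi\colon P\tto Y$ is {\em inner semicontinuous} at $\op$ if each open set that meets $\Psi(\op)$ also meets $\Psi(p)$ for all $p$ near $\op$.

The {\em Fr\'echet normal cone} to a set $\Theta\subset Z$ at $z\in\Theta$ is
\[
\widehat N(z;\Theta):=\big\{z^*\in Z^*\;\big|\;\langle z^*,w-z\rangle\le o(\|w-z\|)\mbox{ as }w\to z,\ w\in\Theta\big\}.
\]
Thus $-\nabla h(z)\in\widehat N(z;\Theta)$ whenever $z$ is a local minimizer over $\Theta$ of a function $h$ that is Fr\'echet differentiable at $z$. The {\em covering constant} of $F$ at $(\ox,\oy)\in\gph F$ is
\begin{equation}\label{const}
\begin{aligned}
\widehat\al(F,\ox,\oy):=\sup_{\eta>0}\inf\big\{\|x^*\|\;\big|\;&(x^*,-y^*)\in\widehat N\big((x,y);\gph F\big),\ \|y^*\|=1,\\
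&x\in B_X(\ox,\eta),\ y\in F(x)\cap B_Y(\oy,\eta)\big\}.
\end{aligned}
\end{equation}

We use {\em Ekeland's principle} \cite{ek} in the following form. If $A$ is a closed subset of a Banach space, $\ph\colon A\to[0,\infty)$ is continuous, and $\oz\in A$, then some $z_0\in A$ satisfies
\begin{equation}\label{evp}
\ph(z_0)+\|z_0-\oz\|\le\ph(\oz)\quad\mbox{and}\quad\ph(z_0)\le\ph(z)+\|z-z_0\|\;\mbox{ for all }\;z\in A.
\end{equation}

Next let $h$ be a locally bounded convex function on an open convex subset $D$ of a Banach space $Z$. Then $h$ is locally Lipschitzian. For $B_Z(z,t)\subset D$ put
\[
\Delta_h(z,t):=\sup_{\|e\|\le t}\big[h(z+e)+h(z-e)-2h(z)\big].
\]
The ratio $\Delta_h(z,t)/t$ is nonnegative and nondecreasing in $t$, and
\begin{equation}\label{test}
h\mbox{ is Fr\'echet differentiable at }z\iff\inf_{t>0}\Delta_h(z,t)/t=0.
\end{equation}
These facts can be found in \cite[Section~1]{ph}.

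A Banach space is {\em Asplund} if the points of Fr\'echet differentiability of each continuous convex function on an open convex set are dense in that set. This property is unaffected by passing to an equivalent norm, and the product of two Asplund spaces is Asplund \cite{np}.\footnote{This too follows directly from the definition. Define $\Delta^X_h$ and $\Delta^Y_h$ by restricting $e$ to $X\times\{0\}$ and to $\{0\}\times Y$. For each $n$, the set of $z$ such that $\Delta_h^X(z,t)<t/n$ for all small $t$ is open, by monotonicity and the local Lipschitz property. It is dense because $X$ is Asplund. The same holds for $Y$. By Baire's theorem all these sets have a dense intersection, and at its points convexity gives $2\Delta_h(z,t)\le\Delta^X_h(z,2t)+\Delta^Y_h(z,2t)=o(t)$ for the sum norm.}

\section{Convex Functions with Smooth Minimizers}\label{sec:lemma}

The definition of an Asplund space provides many points of differentiability, but all of them may lie outside a given closed set. The following lemma removes this obstacle.

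\begin{Lemma}{\bf(minimization at a point of differentiability).}\label{key}
Let $D$ be a bounded open convex subset of an Asplund space $Z$, and let $A\subset D$ be nonempty and closed in $Z$. Then every bounded convex function on $D$ is a uniform limit of convex functions $h\colon D\to\R$ each of which attains its minimum over $A$ at a point where $h$ is Fr\'echet differentiable.
\end{Lemma}
{\bf Proof}. The bounded convex functions on $D$ form a complete metric space $\HH$ under the uniform distance. For $n\ge1$, let $\HH_n$ consist of those $h\in\HH$ for which there are $a\in A$ and $\rho\in(0,n^{-2})$ with $B_Z(a,n\rho)\subset D$ and
\begin{equation}\label{Hn}
h(a)<\inf\big\{h(z)\;\big|\;z\in A,\ \|z-a\|\ge\rho\big\},\qquad\Delta_h(a,n\rho)<\rho.
\end{equation}
Each $\HH_n$ is open, since the same $a$ and $\rho$ serve for all functions close to $h$. By Baire's theorem, the two steps below prove the lemma.

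\medskip\noindent{\bf Step 1:} {\em Each $\HH_n$ is dense.} Take $g\in\HH$ and $0<\dd<1/(8n)$. After adding a constant, we may assume that $\inf_Ag=0$. Consider the convex functions $k$ such that
\begin{equation}\label{family}
g-\dd\le k\le g\;\mbox{ on }\;D\quad\mbox{and}\quad k\ge0\;\mbox{ on }\;A.
\end{equation}
This family contains $g$ and contains the pointwise infimum of each of its nonempty chains. By Zorn's lemma it has a {\em minimal} element $k$.

The open set $\{z\in D\mid k(z)>g(z)-\dd\}$ is nonempty, because it includes the points of $A$ at which $g<\dd$. As $Z$ is Asplund, $k$ is Fr\'echet differentiable at some point $b$ of this set. Choose $t\in(0,n^{-2})$ so small that
\[
B_Z(b,nt)\subset D,\qquad\Delta_k(b,nt)<t/2,\qquad k(b)-\dd t\ge g(b)-\dd.
\]
The convex hull $C$ of the epigraph of $k$ and the point $(b,k(b)-\dd t)$ lies in the epigraph of $g-\dd$. Hence the convex function $\tilde k(z):=\inf\{s\mid(z,s)\in C\}$ satisfies $g-\dd\le\tilde k\le k$ and $\tilde k(b)<k(b)$. By the minimality of $k$, the function $\tilde k$ violates \eqref{family}, so $\tilde k(a)<0$ for some $a\in A$. This means that there are $w\in D$ and $\lm\in[0,1]$ with
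\[
a=\lm b+(1-\lm)w\quad\mbox{and}\quad\lm\big(k(b)-\dd t\big)+(1-\lm)k(w)<0.
\]
Here $\lm>0$, since $k(a)\ge0$. Put $\rho:=\lm t$. For $\|e\|\le nt$, the point $a+\lm e=\lm(b+e)+(1-\lm)w$ belongs to $D$. Thus $B_Z(a,n\rho)\subset D$, and convexity yields the main estimate
\begin{equation}\label{transfer}
k(a+\lm e)\le\lm k(b+e)+(1-\lm)k(w)<\lm\big[k(b+e)-k(b)\big]+\dd\rho.
\end{equation}
Using \eqref{transfer} first with $e=0$, and then with $\pm e$ together with $k(a)\ge0$, we obtain
\[
k(a)<\dd\rho\quad\mbox{and}\quad\Delta_k(a,n\rho)\le\lm\Delta_k(b,nt)+2\dd\rho<\rho/2+2\dd\rho.
\]
Now let $h:=k+\dd\|\cdot-a\|$. Then $h(a)<\dd\rho$, whereas $h(z)\ge\dd\rho$ for all $z\in A$ with $\|z-a\|\ge\rho$. Moreover, $\Delta_h(a,n\rho)<\rho/2+2\dd\rho+2\dd n\rho<\rho$. Therefore $h\in\HH_n$. Since $|h-g|\le\dd(1+\diam D)$ and $\dd$ is arbitrarily small, $\HH_n$ is dense.

\medskip\noindent{\bf Step 2:} {\em Every $h\in\bigcap_n\HH_n$ has the required property.} Take $a_n$ and $\rho_n$ from \eqref{Hn}. For each $n$, a minimizing sequence for $h$ over $A$ eventually stays in $B_Z(a_n,\rho_n)$. It is therefore a Cauchy sequence, and its limit $z\in A$ is a minimizer with $\|z-a_n\|\le\rho_n$ for all $n$. Let $L$ be a Lipschitz constant of $h$ near $z$. Since $(n+1)\rho_n\to0$, for large $n$ we have
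\[
\Delta_h(z,n\rho_n)\le\Delta_h(a_n,n\rho_n)+4L\rho_n<(1+4L)\rho_n.
\]
Dividing by $n\rho_n$ and applying \eqref{test}, we see that $h$ is Fr\'echet differentiable at $z$.\eop

\section{Existence of Parameterized Coincidence Points}\label{sec:main}

We can now prove the main result. Assumptions (A1)--(A3) are those of \cite[Theorem~3.1]{amz}.

\begin{Theorem}{\bf(parameterized coincidence points with an error bound).}\label{main}
Let $X$ and $Y$ be Asplund spaces, let $P$ be a topological space, and let $F\colon X\tto Y$ and $G\colon X\times P\tto Y$ satisfy $\oy\in F(\ox)\cap G(\ox,\op)$. Assume that:
\begin{itemize}
\item[\bf(A1)] $F$ is closed around $(\ox,\oy)$.
\item[\bf(A2)] For some $\ell\ge0$ and neighborhoods $U$ of $\ox$, $V$ of $\oy$, and $O$ of $\op$, each $G(\cdot,p)$ with $p\in O$ is Lipschitz-like on $U$ relative to $V$ with modulus $\ell$. In addition, $G(\ox,\cdot)$ is inner semicontinuous at $\op$.
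\item[\bf(A3)] $\ell<\widehat\al(F,\ox,\oy)$.
\end{itemize}
Then, given $\al$ with $\ell<\al<\widehat\al(F,\ox,\oy)$, there are a neighborhood $W$ of $\op$ and a mapping $\sigma\colon W\to X$ such that for all $p\in W$
\begin{equation}\label{est}
F\big(\sigma(p)\big)\cap\cl G\big(\sigma(p),p\big)\ne\emptyset\quad\mbox{and}\quad\|\sigma(p)-\ox\|\le\frac{\dist\big(\oy;G(\ox,p)\big)}{\al-\ell}.
\end{equation}
The closure in \eqref{est} can be omitted if $G$ is closed-valued or, more generally, if $G(x,p)\cap V$ is relatively closed in $V$ for all $(x,p)\in U\times O$.
\end{Theorem}
{\bf Proof}. {\bf Step 1:} {\em Choice of $W$.} Pick $\beta\in(\al,\widehat\al(F,\ox,\oy))$ and $\ve\in(0,1/2)$ with
\begin{equation}\label{eps}
(1+\ve)\al<(1-2\ve)\beta.
\end{equation}
Equip the Asplund space $Z:=X\times Y$ with the norm $\|(x,y)\|:=(\al-\ell)\|x\|+\ve\|y\|$, and write $\oz:=(\ox,\oy)$. By (A1) and \eqref{const}, there is $r>0$ such that $B_Z(\oz,r)\subset U\times V$, the set $A:=\gph F\cap B_Z(\oz,r)$ is closed, and
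\begin{equation}\label{normal}
\|x^*\|\ge\beta\|y^*\|\;\mbox{ whenever }\;z\in A\;\mbox{ and }\;(x^*,y^*)\in\widehat N(z;\gph F).
\end{equation}
In particular, $B_Y(\oy,r/\ve)\subset V$. Inner semicontinuity gives a neighborhood $W\subset O$ of $\op$ on which $\dist(\oy;G(\ox,p))<r$.

\medskip\noindent{\bf Step 2:} {\em Choice of $\sigma(p)$.} Fix $p\in W$, let $d:=\dist(\oy;G(\ox,p))<r$, and define the residual
\[
\ph(x,y):=\inf\big\{\ell\|x-u\|+\|y-v\|\;\big|\;u\in U,\ v\in G(u,p)\cap V\big\}.
\]
Since $B_Y(\oy,r)\subset V$, we have $\ph(\oz)\le d$. Hence $\ph$ is finite, nonnegative, and Lipschitz continuous on $Z$. The Lipschitz-like property \eqref{lip} shows that
\begin{equation}\label{res}
\dist\big(y;G(x,p)\big)\le\ph(x,y)\;\mbox{ for all }\;(x,y)\in U\times Y.
\end{equation}
Take $z_0=(x_0,y_0)\in A$ as in \eqref{evp}, and put $\sigma(p):=x_0$ and $m:=\ph(z_0)$. Then
\begin{equation}\label{bound}
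m+\|z_0-\oz\|\le d<r.
\end{equation}
This gives the error bound in \eqref{est} and shows that $y_0\in F(x_0)$ is an interior point of $V$. If $m=0$, then $y_0\in\cl G(x_0,p)$ by \eqref{res}, and all the assertions of the theorem follow.

\medskip\noindent{\bf Step 3:} {\em Proof that $m=0$.} Suppose that $m>0$, and let $0<\dd<\ve(r-d)/3$. By \eqref{res} there is $v\in G(x_0,p)$ with $\|y_0-v\|<m+\dd$. From \eqref{bound} we get $\ve\|v-\oy\|<d+\dd<r$, so $v\in V$. The definition of $\ph$ now gives $\ph(x,y)\le\ell\|x-x_0\|+\|y-v\|$ on $Z$. By this inequality and \eqref{evp}, the {\em convex} function
\[
g(z):=\ell\|x-x_0\|+\|y-v\|+(1+\ve)\|z-z_0\|,\qquad z=(x,y),
\]
satisfies
\begin{equation}\label{growth}
m\le g(z_0)=\|y_0-v\|<m+\dd\quad\mbox{and}\quad g(z)\ge m+\ve\|z-z_0\|\;\mbox{ for all }\;z\in A.
\end{equation}

Let $D$ be an open ball containing all the points $(x+e,y)$ and $(x,v)$ with $(x,y)\in A$ and $e\in\B_X$. Lemma~\ref{key} provides a convex function $h$ with $|h-g|\le\dd$ on $D$ and a minimizer $z_1=(x_1,y_1)$ of $h$ over $A$ at which the Fr\'echet derivative $(x^*,y^*):=\nabla h(z_1)$ exists. Since $g(z_1)\le g(z_0)+2\dd<m+3\dd$, it follows from \eqref{growth} that
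\begin{equation}\label{near}
\|z_1-z_0\|<3\dd/\ve<r-d.
\end{equation}
Thus $z_1$ is interior to $B_Z(\oz,r)$ and is a local minimizer of $h$ over $\gph F$. Consequently $-(x^*,y^*)\in\widehat N(z_1;\gph F)$, and $\|x^*\|\ge\beta\|y^*\|$ by \eqref{normal}.

On the other hand, the convexity of $h$ yields
\[
\big\langle(x^*,y^*),z-z_1\big\rangle\le h(z)-h(z_1)\le g(z)-g(z_1)+2\dd\;\mbox{ for all }\;z\in D.
\]
Substituting $z=(x_1+e,y_1)$ with $e\in\B_X$, and then $z=(x_1,v)$, we obtain
\begin{align*}
\|x^*\|&\le\ell+(1+\ve)(\al-\ell)+2\dd\le(1+\ve)\al+2\dd,\\
\|y^*\|\,\|y_1-v\|&\ge\big(1-(1+\ve)\ve\big)\|y_1-v\|-2\dd\ge(1-2\ve)\|y_1-v\|-2\dd.
\end{align*}
Let $\dd\downarrow0$, keeping $z_0$ and $\ve$ fixed. Then $\|y_1-v\|\to m>0$ by \eqref{growth} and \eqref{near}. The last two estimates and $\|x^*\|\ge\beta\|y^*\|$ therefore give $(1+\ve)\al\ge(1-2\ve)\beta$ in the limit, which contradicts \eqref{eps}.\eop

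The next example shows that the closure in \eqref{est} cannot be removed under (A1)--(A3) alone.

\begin{Example}{\bf(no coincidence points without closed values).}\label{ex}
For $X=Y=P=\R$ there are $F$ and $G$ satisfying all the assumptions {\rm(A1)--(A3)} at $\ox=\oy=\op=0$, with $\oy\in F(\ox)\cap G(\ox,\op)$, such that \eqref{cp} has no solution for any $p\ne0$.
\end{Example}
{\bf Proof}. Put $F(x):=\{x\}$, $G(x,0):=\R$, and $G(x,p):=\R\setminus\{x\}$ for $p\ne0$. The graph of $F$ is closed, and $\widehat\al(F,0,0)=1$. All the values of $G$ are dense in $\R$, so $G(0,\cdot)$ is inner semicontinuous. For the same reason each $G(\cdot,p)$ satisfies \eqref{lip} with $U=V=\R$ and $\ell=1/2$, the right-hand side being $\R$ whenever $x\ne u$. Nevertheless, $F(x)\cap G(x,p)=\emptyset$ for all $x$ and all $p\ne0$.\eop

This example does not affect the use of the theorem in \cite[Sections~4 and~5]{amz}, where $G$ is single-valued and hence closed-valued.

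\section{Conclusions}\label{conc}

We have proved the parameterized coincidence point theorem in arbitrary Asplund spaces, for an arbitrary topological parameter space, and with the original constant $(\al-\ell)^{-1}$. The condition on normals is used directly, so neither the covering property of $F$ nor a metric coincidence theorem appears in the argument. The Asplund property serves only to choose the point $b$ in the proof of Lemma~\ref{key}. The convexity inequality \eqref{transfer}, followed by Baire's theorem, then does the work previously done by smooth renorming, a smooth variational principle, the fuzzy sum rule, and separable reduction.

It would be interesting to see which other results of variational analysis in nonseparable Asplund spaces admit similar proofs based on Lemma~\ref{key}.

\end{document}
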